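\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{\Large A characterization of the Cauchy families\\ of flag manifolds among affine models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An affine model on $\R^n$ is the orbit of one probability density under the translations and a closed connected linear group containing the dilations.
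We prove that if a single non-affine injective Borel map sends such a model into itself, then a marginal of the model is the Cauchy family of a real flag manifold, and the map acts on this marginal as a M\"obius transformation.
If the linear group is irreducible, the model itself is such a family, and it belongs to one of twelve series or six exceptional cases.
The characterization is proved more generally on nilpotent groups with dilations, where every real flag manifold occurs.
We also show that an elliptical density on $\R^n$ belongs to an affine model with a non-affine symmetry if and only if it is a $t$-density whose number $\nu$ of degrees of freedom is an integer satisfying either $\nu=n$, or $\nu<n$ and $\nu\le\rho(n-\nu)$.
Here $\rho$ is the Hurwitz--Radon function.
\end{abstract}

\section{Introduction}

The Cauchy family on the line is generated by affine maps, yet it is also closed under $x\mapsto 1/x$.
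One statistical consequence is that it has more than one configuration ancillary \citep{mcc92}.
\citet{kni76a} characterized the family by its closure under the real M\"obius group.
Analogous theorems were obtained for the real projective group by \citet{kni76b} and \citet{dun87}, for the conformal group by \citet{dun88}, and for the complex projective group by \citet{kat14}.
\citet{dun86} treated the Heisenberg group.
Versions for boundaries of semisimple groups are due to \citet{dun89}, \citet{dan91} and \citet{flu06}.
In these theorems the non-affine group is given and the distribution is unknown.
\citet{let77,let86} asked the reverse question, and found all measurable maps, injective or not, that preserve the univariate or the conformal Cauchy family.

This leaves open which families can be obtained when the non-affine group is not chosen in advance.
Here the density, the linear group that generates the family and the non-affine map are all unknown.
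No smoothness, positivity or moment condition is imposed on the density, and the map is only assumed to be Borel and injective.
We show that one such map produces a semisimple Lie group, and that a marginal of the family is the Cauchy family on one of its flag manifolds.
For irreducible linear groups the marginal is the whole family, so that the classification is complete.
Unlike the theorems of Knight's kind, ours assumes that a density exists; it is false without this assumption.

\citet{kat14} observed that the real projective, complex projective and conformal Cauchy distributions on $\R^n$ are all of the form
\begin{equation}
\mu(dx)\propto(1+\|x\|^2)^{-(n+\nu)/2}\,dx, \label{eq:t}
\end{equation}
with $\nu=1$, $2$ and $n$, respectively.
We complete this list, allowing reducible linear groups and arbitrary elliptical densities.
The answer is given by the Hurwitz--Radon function.
For instance, $\nu=3$ occurs exactly when $n\equiv3 \pmod 4$.

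Section 2 introduces the models and the transformations.
Section 3 states and proves the characterization.
Section 4 lists the resulting families on $\R^n$ and determines the elliptical case.

\section{Two groups of transformations}

Let $N$ be a connected, simply connected nilpotent Lie group of dimension $n\ge1$, identified with its Lie algebra by the exponential map.
Its identity element is $0$, its automorphisms are linear, and Lebesgue measure is a Haar measure.
We suppose that $N$ carries \emph{dilations}, that is, automorphisms
$$
\delta_t(x)=(e^{\lambda_1t}x_1,\ldots,e^{\lambda_nt}x_n)',\quad t\in\R;\qquad \lambda_1,\ldots,\lambda_n>0 .
$$
The main example is the additive group $\R^n$, on which we always take $\delta_t(x)=e^tx$.

A map $x\mapsto b\,h(x)$ with $b\in N$ and $h\in\Aut(N)$ is called \emph{affine}.
Let $H$ be a closed connected subgroup of $\Aut(N)$ whose centre contains the dilations, and let $A$ be the group of affine maps with $h\in H$.
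We write $T\cdot\mu$ for the image of a measure $\mu$ under a map $T$.
An \emph{affine model} with linear group $H$ is an orbit
$$
\F=\{a\cdot\mu\,;\,a\in A\},
$$
where $\mu$ is a probability measure with a Lebesgue density.
A \emph{symmetry} of $\F$ is a Borel map $T:N\to N$ which is injective outside a Lebesgue null set and satisfies $T\cdot\F\subset\F$.
Maps that agree almost everywhere are identified.

The second group extends the M\"obius group.
The facts on Lie groups that we use without reference can be found in \citet{kna02}.
Consider a pair $(\s,E)$, where $\s$ is a real semisimple Lie algebra, $E\in\s$, and $\ad E$ is diagonalizable over $\R$ and nonzero on every simple ideal.
Write $\s_j$ for the eigenspace with eigenvalue $j$, and $\s_{<0}$, $\s_{\ge0}$ and so on for sums of eigenspaces.
The Killing form puts $\s_j$ and $\s_{-j}$ in duality.
Let $S$ be the identity component of $\Aut(\s)$.
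The orbit $B$ of the subalgebra $\s_{\ge0}$ under $S$ is a compact connected manifold, called a \emph{real flag manifold}, and $S$ acts faithfully on it.
The map $u\mapsto u\,\s_{\ge0}$ identifies the simply connected nilpotent group $U=\exp(\ad\s_{<0})$ with an open subset of $B$ of full measure.
Thus every automorphism of $\s$ that preserves $B$ defines a transformation of $U$ almost everywhere.
We call it a \emph{M\"obius transformation}.

Choose a Cartan involution $\theta$ of $\s$ with $\theta E=-E$, and let $C$ be the corresponding maximal compact subgroup of $S$.
It is transitive on $B$, so it preserves a unique probability measure $\gamma$.
The \emph{Cauchy family} of $(\s,E)$ is the orbit $S\cdot\gamma$, regarded as a family on $U$.
We allow $\s=0$, in which case $U$ is a point and the family is called trivial.

Let $X_1,\ldots,X_k$ be the vector fields on $U$ given by a basis of the Lie algebra of $C$ that is orthonormal for minus the Killing form.
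Then $\sum_iX_iX_i'$ is the inverse of a $C$-invariant Riemannian metric, and therefore
\begin{equation}
\gamma(du)\propto\det\Big\{\sum_{i=1}^kX_i(u)X_i(u)'\Big\}^{-1/2}du . \label{eq:gamma}
\end{equation}
For $\s=\fr{sl}(2,\R)$ there is one field, proportional to $1+u^2$, and (\ref{eq:gamma}) is the standard Cauchy distribution.

\section{Main result and its proof}

\begin{thm}\label{thm:main}
\begin{enumerate}[(i)]
\item Every nontrivial Cauchy family is an affine model on $U$.
Its symmetries are exactly the M\"obius transformations, and some of them are not affine.

\item Let $\F$ be an affine model on $N$ with linear group $H$.
There exist a pair $(\s,E)$ and a surjective Lie group homomorphism $\pi:N\to U$, with $H$-invariant kernel $W$, such that:
\begin{enumerate}[(a)]
\item $\pi\cdot\F$ is the Cauchy family of $(\s,E)$;
\item every symmetry $T$ of $\F$ satisfies $\pi\circ T=\overline T\circ\pi$ for a M\"obius transformation $\overline T$, and every element of $S$ occurs as some $\overline T$;
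\item $T$ is affine if and only if $\overline T$ is affine.
\end{enumerate}
In particular, $\F$ has a non-affine symmetry if and only if $\s\ne0$.

\item Suppose that $H$ acts irreducibly on the vector space $N/[N,N]$.
Then $\F$ has a non-affine symmetry if and only if some isomorphism $N\to U$ carries $\F$ onto a nontrivial Cauchy family.
\end{enumerate}
\end{thm}

\begin{proof}
\noindent[Existence]
Let $S_0$ be the connected subgroup of $S$ with Lie algebra $\s_0$.
It acts on $U\subset B$ by conjugation.
Its image in $\Aut(U)$ is closed, because $S_0$ is the identity component of a real algebraic group and acts algebraically.
The elements $\exp(-t\ad E)$ are central in $S_0$ and act as dilations.
The Iwasawa decomposition gives $S=US_0C$, so $S\cdot\gamma=US_0\cdot\gamma$ is an affine model.
Its members are the invariant probability measures of the maximal compact subgroups of $S$.
Automorphisms of $\s$ permute these subgroups, so all M\"obius transformations are symmetries.

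An affine map normalizes the group of translations.
Conversely, a diffeomorphism of $B$ that normalizes the group $U$ preserves its unique open orbit, and is affine there.
Hence
\begin{equation}
\mbox{a M\"obius transformation is affine if and only if it preserves }\s_{<0}. \label{eq:crit}
\end{equation}
If $\s\neq0$, then $\s_{<0}$ is not an ideal, so $S$ has non-affine elements.
That there are no other symmetries is shown at the end of the proof.
\vspace{0.4cm}

\noindent[Uniqueness]
Let $\F=A\cdot\mu$ be an affine model and $G$ the set of its symmetries.
We first show that the symmetries are automatically analytic, and then determine their Lie algebra.

\begin{lem}\label{lem:lie}
$G$ is a Lie group acting strongly continuously on $L^1(N)$, and the inclusion $A\to G$ is continuous.
The stabilizer $K$ of any member of $\F$ is compact, and $G=AK=KA$.
\end{lem}

\begin{proof}
Regard $\F$ as a subset of $L^1(N)$, on which $A$ acts strongly continuously by isometries.
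For $\phi\in L^1(N)$, the convolution $\phi*(\delta_t\cdot\mu)=\int\phi(b)\,(b\delta_t)\cdot\mu\,db$ tends to $\phi$ as $t\to-\infty$.
So the linear span of $\F$ is dense in $L^1(N)$.

Suppose that $a_m\cdot\mu\to\mu$, where $a_m(x)=b_mh_m(x)$.
Let $Z_1,Z_2$ be independent with distribution $\mu$.
The sequence $h_m(Z_1^{-1}Z_2)=a_m(Z_1)^{-1}a_m(Z_2)$ is tight.
If $h_m$ were unbounded, a limit point of $h_m/\|h_m\|$ would be a nonzero linear map vanishing at $Z_1^{-1}Z_2$ almost surely.
This is impossible because $Z_1^{-1}Z_2$ has a density.
Since also $a_m^{-1}\cdot\mu\to\mu$, the sequence $h_m^{-1}$ is bounded as well, and so is $b_m=a_m(Z_1)h_m(Z_1)^{-1}$.
Thus $(a_m)$ is relatively compact in $A$.
It follows that $\F$ is homeomorphic to the quotient of $A$ by the stabilizer of $\mu$, which is a connected manifold.
As a locally compact homogeneous metric space, $\F$ is complete.

A symmetry $T$ is a Borel isomorphism of a conull set onto its image, so it preserves the total variation norm of absolutely continuous signed measures.
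Hence $T\cdot\F$ is complete, and it is open in $\F$ by invariance of domain.
Therefore $T\cdot\F=\F$, and $T$ induces a positive linear isometry of $L^1(N)$ onto itself.
Conversely, by the Banach--Lamperti theorem \citep{lam58}, every such isometry is induced by an invertible nonsingular Borel map, which is unique almost everywhere.
So $G$ is the group of positive surjective linear isometries of $L^1(N)$ that map $\F$ onto $\F$.
It acts faithfully on $\F$.

The isometry group of a connected locally compact metric space, with the topology of pointwise convergence, is locally compact and second countable and has compact stabilizers \citep{dan28}.
Suppose that $T_m\in G$ converges in the isometry group of $\F$.
Then $T_m$ and $T_m^{-1}$ converge strongly on $L^1(N)$, and the limits are mutually inverse positive isometries preserving $\F$.
So $G$ is a closed subgroup, and its topology is the strong operator topology.
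Finally, a second countable locally compact group acting continuously, faithfully and transitively on a connected manifold is a Lie group \citep[Section 6.3]{mon55}.
The factorizations hold because $A$ is transitive on $\F$.
\end{proof}

\begin{lem}\label{lem:manifold}
There is a connected homogeneous space $M=G/Q$ containing $N$ as a dense open $A$-orbit of full measure, with $Q$ the stabilizer of $0$, such that every $T\in G$ agrees almost everywhere with the analytic diffeomorphism that it defines on $M$.
\end{lem}

\begin{proof}
By the point realization theorem of \citet{mac62}, a measurable action of a second countable locally compact group on a standard measure algebra is induced by a Borel action on a standard Borel space $\Omega$ with a quasi-invariant measure.
Apply this to the action of $G$ on the measure algebra of $N$.
We obtain an isomorphism of measure classes $\iota:N\to\Omega$ such that $\iota\circ T=T\circ\iota$ almost everywhere for each $T\in G$.
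After a change on a null set, $\iota$ is exactly $A$-equivariant on a conull $A$-invariant set \citep[Proposition B.5]{zim84}, and such a set is all of $N$.
If $\iota(x)=\iota(xz)$ for one $x$, the same holds for every $x$.
This forces $z=0$, since $\iota$ is injective outside a null set.
So $\iota$ is injective.

Stabilizers of Borel actions on standard spaces are closed \citep[Section 2.1]{zim84}.
The $G$-orbit of $\iota(0)$ is therefore a manifold $M=G/Q$.
It carries the quasi-invariant measure, which must belong to the smooth measure class.
The map $\iota:N\to M$ is an injective orbit map of a Lie subgroup, and hence an analytic immersion.
Its image has full measure, so it is open and dense, and $M$ is connected.
\end{proof}

We identify the Lie algebra $\g$ of $G$ with an algebra of analytic vector fields on $M$, so that $\Ad T$ is the push-forward by $T$.
Let $\fr a,\n,\fr h,\fr k,\fr q$ be the subalgebras belonging to $A,N,H,K,Q$, where $N$ acts by translations.
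By Lemmas \ref{lem:lie} and \ref{lem:manifold},
\begin{equation}
\g=\fr a+\fr k,\qquad \g=\n\oplus\fr q . \label{eq:sum}
\end{equation}
Let $E=\sum_i\lambda_ix_i\partial_i\in\fr h$ be the generator of the dilations.
A field in $\g$ is determined by its Taylor polynomial at $0$ of some fixed order, and the monomial field $x^\alpha\partial_i$ is an eigenvector of $\ad E$ with eigenvalue $\sum_l\alpha_l\lambda_l-\lambda_i$.
So $\g$ is the sum of the real eigenspaces $\g_j$ of $\ad E$.
Every subspace invariant under $\ad E$ is graded, that is, it is the sum of its intersections with the $\g_j$.
We have $\n\subset\g_{<0}$ and $\fr h\subset\g_0$.
Constant fields have negative eigenvalues, so $\g_{\ge0}\subset\fr q$.

The next lemma is the step at which the compactness of $K$ produces semisimplicity.

\begin{lem}\label{lem:radical}
The solvable radical $\fr r$ of $\g$ is contained in $\g_{\le0}$.
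Moreover, $\n=\g_{<0}$ and $\fr q=\g_{\ge0}$.
\end{lem}

\begin{proof}
Let $P\supset A$ be a closed connected subgroup of $G$, with Lie algebra $\fr p$.
Let $\fr b$ be a subalgebra with $\fr a\subset\fr b\subset\fr p$, and let $\fr m$ be a nilpotent ideal of $\fr p$ with $\fr m\cap\g_0\subset\fr b$.
We claim that $\fr m\subset\fr b$.

Suppose not.
In a nilpotent Lie algebra a proper subalgebra is strictly smaller than its normalizer.
The normalizer of $\fr m\cap\fr b$ in $\fr m$ is graded, so it contains some $X\in\g_j$ with $X\notin\fr b$.
Necessarily $j\ne0$.
The subalgebra $e^{t\ad X}\fr b$ contains $\fr m\cap\fr b$ and $e^{t\ad X}E=E-jtX$.
Since $P=(P\cap K)A$ and $A$ normalizes $\fr b$, the orbit $\Ad(P)\fr b$ is compact in the Grassmannian of $\fr p$.
Letting $t\to\infty$ along a subsequence, we find a member $\fr b'$ of this orbit that contains both $\fr m\cap\fr b$ and $X$.
But $\Ad(P)$ preserves $\fr m$, so $\dim(\fr m\cap\fr b')=\dim(\fr m\cap\fr b)$.
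This contradiction proves the claim.

First take for $P$ the identity component $G^\circ$, for $\fr b$ the algebra $\g_{\le0}$, and for $\fr m$ the nilradical of $\g$.
For $j\ne0$ we have $\fr r\cap\g_j\subset[E,\fr r]\subset\fr m$, so $\fr r\subset\g_{\le0}$.
Next take for $P$ the identity component of the normalizer of $\g_{\le0}$.
Its Lie algebra is $\g_{\le0}$, because $E\in\g_{\le0}$.
With $\fr b=\fr a$ and $\fr m=\g_{<0}$ we get $\g_{<0}=\n$.
Then (\ref{eq:sum}) gives $\fr q=\g_{\ge0}$.
\end{proof}

Let $\fr i\subset\g$ be the inverse image of the sum of those simple ideals of $\g/\fr r$ on which $\ad E$ vanishes.
By Lemma \ref{lem:radical}, $\fr i\subset\g_{\le0}$.
Put $\s=\g/\fr i$, and keep the name $E$ for the image of $E$.
Then $(\s,E)$ is a pair of the kind considered in Section 2.

The trace of $\ad E$ on a simple ideal of $\g/\fr r$ is zero.
So the ideals on which it vanishes are exactly those contained in the image of $\fr q=\g_{\ge0}$.
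Hence $\Ad(Q)$ preserves $\fr i$.
Since $M$ is connected, $G=G^\circ Q$, and all of $\Ad(G)$ preserves $\fr i$.
We obtain a homomorphism $T\mapsto\overline T$ from $G$ to $\Aut(\s)$, which maps $G^\circ$ onto $S$ and $N$ onto $U$.
As $Q$ normalizes $\fr q$, the formula
$$
\pi(T(0))=\overline T\,\s_{\ge0},\qquad T\in G,
$$
defines a $G$-equivariant map of $M$ onto $B$.
On $N$ it is the homomorphism $b\mapsto\overline b$.
Its kernel $W$ is $H$-invariant, and it is connected because $U$ is simply connected.
The Lie algebra of $W$ is $\fr w=\n\cap\fr i=\n\cap\fr r$.
This proves (b).

For (a) we use the argument by maximal compact subgroups that is common to the earlier characterizations \citep[see][]{dun87,kat14}.
Replacing $\mu$ by another member of $\F=G^\circ\cdot\mu$, we may assume that the image of $K^\circ$ in $S$ lies in $C$.
By (\ref{eq:sum}), the image $\overline{\fr k}$ of $\fr k$ satisfies $\overline{\fr k}+\s_{\le0}=\s$.
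Applying $\theta$ gives $\overline{\fr k}+\s_{\ge0}=\s$.
So $K^\circ$ has an orbit in $B$ which is both open and compact, and it is transitive.
It preserves $\pi\cdot\mu$ and $\gamma$, and these measures therefore coincide.
Thus $\pi\cdot\F=S\cdot\gamma$.

We turn to (c).
As in (\ref{eq:crit}), $T$ is affine if and only if $\Ad T$ preserves $\n$.
In that case $\overline T$ preserves $\s_{<0}$ and is affine.
Conversely, suppose that $\overline T$ preserves $\s_{<0}$.
Then it preserves the Killing-orthogonal space $\s_{\le0}$, and $\Ad T$ preserves the inverse image $\g_{\le0}$.
The connected group with Lie algebra $\g_{\le0}$ normalizes $\n$, so $N$ is its unique open orbit.
Hence $T(N)=N$, and after composing with a translation we may assume that $T\in Q$.
Now $\Ad T$ preserves $\g_{\le0}\cap\fr q=\g_0$, so $E^*=(\Ad T)E$ is a central element of $\g_0$.
Consequently
$$
(\Ad T)\n=(\Ad T)[E,\g_{\le0}]=[E^*,\g_{\le0}]=[E^*,\n]\subset\n ,
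$$
and $T$ is affine.
This completes (ii).

In (iii), sufficiency follows from the existence part.
For necessity, let $\s\ne0$, so that $\fr w\neq\n$.
A completely reducible group of automorphisms of a real Lie algebra preserves some Levi subalgebra \citep{mos56}.
Applying this to the dilations gives a graded Levi subalgebra $\fr l$ of $\g$, and then $\n=\fr l_{<0}\oplus\fr w$.
No proper subalgebra of the nilpotent algebra $\n$ maps onto $\n/[\n,\n]$.
So the image of $\fr w$ in $\n/[\n,\n]$ is proper, and by irreducibility it is zero.
Therefore $\fr l_{<0}$ maps onto $\n/[\n,\n]$.
It follows that $\fr l_{<0}=\n$ and $\fr w=0$, so $\pi$ is an isomorphism.

It remains to finish (i).
Apply the above to the Cauchy family of a pair $(\s^*,E)$, so that $\s^*\subset\g$ and $\s^*_{<0}=\n$.
Then
$$
n-\dim W=\dim\s_{>0}=\dim\g_{>0}\ge\dim\s^*_{>0}=n .
$$
Hence $\fr w=0$ and $\g_{>0}=\s^*_{>0}$.
The ideal $\fr i$ now lies in $\g_0\subset\fr q$, so its fields vanish at every point of $M$, and $\fr i=0$.
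The subalgebra of $\g=\s$ generated by $\g_{<0}$ and $\g_{>0}$ is an ideal that meets every simple ideal.
Thus $\g=\s^*$, and by (b) every symmetry is a M\"obius transformation of the given pair.
\end{proof}

The kernel $W$ cannot be removed from (ii), since the product of a nontrivial Cauchy family with any affine model has non-affine symmetries.
Models that are not of this product form appear in Section 4.
The density cannot be dispensed with either: the distributions on $\R$ with two atoms of mass $1/2$ form one affine orbit, which is preserved by every injective Borel map.
The connectedness of $H$ is only a convenience.
For a closed but disconnected $H$, any symmetry can be composed with an element of $A$ so as to preserve the model generated by the identity component.

\section{Relationships with existing families}

For $\s=\fr{su}(p+1,1)$, the group $U$ is the Heisenberg group, and the Cauchy family is the one studied by \citet{dun86}.
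From now on we take $N=\R^n$.

The elements of $\g_j$ are then homogeneous polynomial fields of degree $j+1$, so $j\ge-1$.
For $j>0$, the space $\g_j\cong\s_j$ is dual to $\s_{-j}$.
Therefore
\begin{equation}
\g=\g_{-1}\oplus\g_0\oplus\g_1,\qquad \g_{-1}=\R^n,\qquad \dim\g_1=n-\dim W . \label{eq:three}
\end{equation}
It follows that \emph{every symmetry of an affine model on $\R^n$ is birational}.
Indeed, if $J_T$ is the Jacobian matrix of $T$, then the columns of $J_T^{-1}$ and the vector $J_T^{-1}T$ are pull-backs of constant fields and of $E$, and so they are polynomials.
This argument goes back to \citet{koe69}.

Each simple ideal of $\s$ contributes an $H$-invariant subspace to $\s_{-1}$.
Theorem \ref{thm:main} thus has the following consequence.

\begin{cor}\label{cor:list}
An affine model on $\R^n$ with an irreducible linear group has a non-affine symmetry if and only if, in suitable linear coordinates, it is the Cauchy family of a simple graded Lie algebra $\s=\s_{-1}\oplus\s_0\oplus\s_1$ with $\dim\s_{-1}=n$.
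\end{cor}

These graded algebras were classified by \citet{kob64}.
Their flag manifolds are the symmetric $R$-spaces, which \citet{nag65} met in the related geometric problem of enlarging the isometry group of a compact symmetric space.
There are twelve series, shown in Table \ref{tab:list}.
The last column is the classical invariant volume (\ref{eq:gamma}) in suitably normalized coordinates.
The six exceptional cases are $\fr e_{6(6)}$ and $\fr e_{6(-26)}$ on $\R^{16}$, $\fr e_6(\C)$ on $\C^{16}$, $\fr e_{7(7)}$ and $\fr e_{7(-25)}$ on $\R^{27}$, and $\fr e_7(\C)$ on $\C^{27}$.

\begin{table}[ht]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Sample space & $\s$ & Density, up to a constant\\
\hline
$p\times q$ over $\mathbb F=\R,\C,\mathbb H$ & $\fr{sl}(p+q,\mathbb F)$ & $\Delta^{-d(p+q)/2}$\\
Hermitian over $\R,\C,\mathbb H$ & $\fr{sp}(2p,\R)$, $\fr{su}(p,p)$, $\fr{so}^*(4p)$ & $\Delta^{-1-d(p-1)/2}$\\
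skew-symmetric over $\R,\C$ & $\fr{so}(p,p)$, $\fr{so}(2p,\C)$ & $\Delta^{-d(p-1)/2}$\\
symmetric over $\C$ & $\fr{sp}(2p,\C)$ & $\Delta^{-(p+1)}$\\
skew-Hermitian over $\mathbb H$ & $\fr{sp}(p,p)$ & $\Delta^{-(2p+1)}$\\
$\R^{p+q}$ & $\fr{so}(p+1,q+1)$ & $\{1+2\|u\|^2+\omega(u)^2\}^{-(p+q)/2}$\\
$\C^p$ & $\fr{so}(p+2,\C)$ & $(1+2\|u\|^2+|u'u|^2)^{-p}$\\
\hline
\end{tabular}
\caption{The twelve series.
The first five rows are spaces of matrices, of size $p\times p$ unless stated otherwise.
Here $d=1,2,4$ for $\R,\C,\mathbb H$, $\Delta=\prod_i(1+\sigma_i^2)$ is a product over the singular values of $u$, and $\omega$ is the standard quadratic form of signature $(p,q)$.
A few small cases coincide or are not simple.}
\label{tab:list}
\end{table}

The first row with $q=1$ gives (\ref{eq:t}) with $\nu=1,2,4$.
Its real and complex cases are the families of \citet{kni76b} and \citet{kat14}.
The sixth row with $q=0$ gives $\nu=n$, the family of \citet{dun88}, whose form on the sphere is studied by \citet{kat15}.
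The algebra $\fr e_{6(-26)}$, which acts on the octonionic projective plane, gives $\nu=8$ and $n=16$.
Reducible linear groups give further values of $\nu$, and we now find all of them.

If $m$ is an odd multiple of $2^{4a+b}$, where $0\le b\le3$, put $\rho(m)=8a+2^b$.
The Hurwitz--Radon theorem \citep{rad22,hur23} states that real skew-symmetric $m\times m$ matrices $J_2,\ldots,J_\nu$ with
\begin{equation}
J_i^2=-I,\qquad J_iJ_k=-J_kJ_i\quad(i\ne k) \label{eq:hr}
\end{equation}
exist if and only if $\nu\le\rho(m)$.
An elliptical distribution is an invertible affine image of an orthogonally invariant one, and a $t$-distribution is an invertible affine image of (\ref{eq:t}).

\begin{thm}\label{thm:t}
Let $\mu$ be an elliptical distribution on $\R^n$ with a density.
Then $\mu$ belongs to some affine model with a non-affine symmetry if and only if it is a $t$-distribution with $\nu$ degrees of freedom, where $\nu$ is a positive integer and either
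$$
\nu=n,\qquad\mbox{or}\qquad \nu<n\ \mbox{ and }\ \nu\le\rho(n-\nu).
$$
\end{thm}

\begin{proof}
\noindent[Existence]
An affine change of coordinates reduces us to (\ref{eq:t}).
Put $m=n-\nu$ and write points as $(x,y)\in\R^\nu\times\R^m$, omitting $y$ if $m=0$.
Choose matrices as in (\ref{eq:hr}), and set
$$
c(x)=x_1I+\sum_{i\ge2}x_iJ_i,\qquad \bar x=(x_1,-x_2,\ldots,-x_\nu)',\qquad x^{-1}=\bar x/\|x\|^2 .
$$
Then $\|c(x)y\|=\|x\|\,\|y\|$ and $c(x^{-1})=c(x)^{-1}$.
The maps $(x,y)\mapsto(\alpha x,\beta y+c(x)e)$, with $\alpha,\beta>0$ and $e\in\R^m$, form a closed connected linear group containing the dilations.
The affine model that it generates from (\ref{eq:t}) consists of the densities proportional to $R^{-(n+\nu)/2}$, where
$$
R(x,y)=\sigma^2+\|x-a\|^2+\tau^2\|y-b-c(x)e\|^2 ,
$$
with $\sigma,\tau>0$, $a\in\R^\nu$ and $b,e\in\R^m$.
The non-affine map
$$
T(x,y)=(x^{-1},\,c(x)^{-1}y),\qquad x\ne0,
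$$
is an involution whose Jacobian determinant has modulus $\|x\|^{-2\nu-m}=\|x\|^{-(n+\nu)}$.
So it replaces $R$ by
$$
\|x\|^2R(T(x,y))=(\sigma^2+\|a\|^2)\|x\|^2-2\ip{\bar a}{x}+1+\tau^2\|y-e-c(x)b\|^2 .
$$
On completing the square in $x$, this is a positive multiple of a function of the same form as $R$.
Thus $T$ is a symmetry.
\vspace{0.4cm}

\noindent[Uniqueness]
Let $\mu$ belong to an affine model with a non-affine symmetry.
We use the notation of Section 3, with $K$ the stabilizer of $\mu$.
By Theorem \ref{thm:main}, $\s\ne0$.

\begin{lem}
$\mu$ is a $t$-distribution with $\nu$ degrees of freedom, for some real $\nu>0$.
\end{lem}

\begin{proof}
The marginal $\pi\cdot\mu$ is an affine image of $\gamma$, so $\gamma$ is elliptical.
The automorphism of $\s$ equal to $(-1)^j$ on $\s_j$ commutes with $\theta$, so $\gamma$ is symmetric about $0$.
Its density is therefore $\varphi(\|x\|^2)$ for some Euclidean norm on $\s_{-1}$.
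By (\ref{eq:gamma}), $\varphi$ is positive and $\varphi^{-2}$ is a polynomial, which is not constant.
For a unit vector $u$, the field $u+\theta u$ preserves $\gamma$, and $\theta u$ is homogeneous quadratic.
On the line $\R u$, the equation $\dv\{\varphi(\|x\|^2)(u+\theta u)\}=0$ becomes
$$
\alpha\varphi(s)+2(1+\beta s)\varphi'(s)=0,\qquad s>0,
$$
with constants $\alpha$ and $\beta$.
If $\beta<0$, then $s=-1/\beta$ gives $\alpha=0$, and $\varphi$ is constant.
If $\beta=0$, then $\varphi$ is exponential or constant.
Both cases are excluded.
Hence $\beta>0$ and $\varphi$ is a multiple of a power of $1+\beta s$, so $\gamma$ is a $t$-distribution.
An elliptical distribution on $\R^n$ is determined up to an affine map by any one-dimensional marginal, and the lemma follows.
\end{proof}

We may now assume that $\mu$ is given by (\ref{eq:t}).
We use the bracket $[X,Z]=\partial_XZ-\partial_ZX$, for which $\dv[X,Z]=\partial_X\dv Z-\partial_Z\dv X$.

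\begin{lem}
There is a linear bijection $u\mapsto Y_u$ from $W^\perp$ onto $\g_1$ such that, for $u,v\in W^\perp$ and $x\in\R^n$,
\begin{gather}
\dv Y_u(x)=(n+\nu)\ip ux, \label{eq:div}\\
\ip x{Y_u(x)}=\|x\|^2\ip ux, \label{eq:cubic}\\
\ip v{Y_u(x)}=\ip u{Y_v(x)}. \label{eq:sym}
\end{gather}
\end{lem}

\begin{proof}
Let $Y\in\g_1$.
By (\ref{eq:sum}), $u+L+Y\in\fr k$ for some $u\in\R^n$ and $L\in\g_0$.
The map $x\mapsto-x$ normalizes $A$ and fixes $\mu$, so it belongs to $K$.
Hence $-u+L-Y\in\fr k$, and $u+Y\in\fr k$.
Invariance of (\ref{eq:t}) under this field means that
$$
(1+\|x\|^2)\dv Y(x)=(n+\nu)\ip x{u+Y(x)} .
$$
The terms of degrees one and three give (\ref{eq:div}) and (\ref{eq:cubic}).
In particular, $u$ is a linear function of $Y$.
If $u=0$, then $Y\in\fr k$, so $\ad Y$ is both semisimple and nilpotent, and $Y=[E,Y]=0$.

For $w\in W$, the linear field $[w,Y]$ lies in $[\fr r,\g]$, and hence in the nilradical.
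It is therefore a nilpotent linear map, and $0=\tr[w,Y]=(n+\nu)\ip uw$.
So $Y\mapsto u$ is an injection into $W^\perp$, and it is onto by (\ref{eq:three}).
Finally, (\ref{eq:sym}) is obtained by taking the divergence of $[Y_u,Y_v]\in\g_2=0$.
\end{proof}

The rest of the proof uses the Peirce decomposition from the theory of Jordan pairs \citep{loo75}; we derive what we need.
Fix a unit vector $u\in W^\perp$ and put $Y=Y_u$.
For $v\in\R^n$, let $L_v=[v,Y]=\partial_vY$.
These linear maps satisfy $L_vx=L_xv$ and $L_xx=2Y(x)$.
Put $D=L_u$.
Differentiating (\ref{eq:cubic}) at $x=u$ in the direction $v$ gives
\begin{equation}
\ip v{Y(u)}+\ip u{Dv}=3\ip uv . \label{eq:diff}
\end{equation}
Since $DW\subset W$, this shows that $Y(u)\in W^\perp$.
For $v\in W^\perp$, equations (\ref{eq:sym}) and (\ref{eq:cubic}) give $\ip v{Y(u)}=\ip u{Y_v(u)}=\ip vu$.
So $Y(u)=u$ and $Du=2u$, and (\ref{eq:diff}) becomes
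\begin{equation}
\ip u{Dv}=2\ip uv,\qquad v\in\R^n . \label{eq:left}
\end{equation}
By (\ref{eq:div}) and (\ref{eq:left}), $\dv[D,Y]=2\dv Y$.
Elements of $\g_1$ are determined by their divergence, so
$$
[D,Y]=2Y,\qquad[D,u]=-2u,\qquad[Y,-u]=D .
$$
These are the relations of $\fr{sl}(2,\R)$, which therefore acts on $\g$.

In particular, $D$ is diagonalizable on $\R^n$.
A nonzero $v$ with $Dv=kv$ has weight $-k$, and $[u,v]=0$, so $v$ is a lowest weight vector.
Thus $k$ is a nonnegative integer, $(\ad Y)^kv\ne0$ and $(\ad Y)^{k+1}v=0$.
By (\ref{eq:three}), $k\le2$.
So $\R^n=V_0\oplus V_1\oplus V_2$, where $V_k=\ker(D-kI)$.
By (\ref{eq:left}), $u$ is orthogonal to $V_0$ and $V_1$.

If $v\in V_0$, then $\partial_vY=0$, so $Y(u+v)=u$.
At $x=u+v$, equation (\ref{eq:cubic}) reads $1=1+\|v\|^2$.
Hence $V_0=0$.
Since $\tr D=n+\nu$ by (\ref{eq:div}), we conclude that
$$
\dim V_2=\nu,\qquad\dim V_1=n-\nu .
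$$
So $\nu$ is an integer and $\nu\le n$.

Suppose that $\nu<n$, and let $v\in V_2$ and $y\in V_1$.
Adding weights in $L_vy=[y,[v,Y]]$ shows that $L_vy\in V_1$.
In the same way, $Y(v)\in V_2$ and $Y(y)\in V_0=0$.
The terms of (\ref{eq:cubic}) at $x=v+y$ that are quadratic in $y$ now give
\begin{equation}
\ip y{L_vy}=\|y\|^2\ip uv . \label{eq:skew}
\end{equation}
Write $\xi=\ad v$ and $\eta=\ad Y$.
On $\R^n$ we have $L_v=-\xi\eta$, and the constant field $Y(v)$ equals $\frac12[v,[v,Y]]$.
Since $\eta^2y=0$ and $\xi^2\eta y\in\g_{-2}=0$,
\begin{equation}
L_{Y(v)}y=-\tfrac12(\xi^2\eta-2\xi\eta\xi+\eta\xi^2)\eta y=\xi\eta\xi\eta y=L_v^2y . \label{eq:square}
\end{equation}

Now let $v\in V_2$ be orthogonal to $u$.
By (\ref{eq:skew}), $L_v$ is skew-symmetric on $V_1$.
Differentiating (\ref{eq:cubic}) at $x=v$ in the direction $u$ gives $\ip u{Y(v)}+2\|v\|^2=\|v\|^2$.
Together with (\ref{eq:square}), and (\ref{eq:skew}) applied to $Y(v)$, this yields
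$$
\ip y{L_v^2y}=\|y\|^2\ip u{Y(v)}=-\|v\|^2\|y\|^2 .
$$
Therefore $L_v^2=-\|v\|^2I$ on $V_1$.
If $u,v_2,\ldots,v_\nu$ is an orthonormal basis of $V_2$, the restrictions of $L_{v_2},\ldots,L_{v_\nu}$ to $V_1$ thus satisfy (\ref{eq:hr}).
The Hurwitz--Radon theorem gives $\nu\le\rho(n-\nu)$.
\end{proof}

Theorem \ref{thm:t} shows that two degrees of freedom occur only in even dimensions, whatever linear group is used.
These are precisely the dimensions of the complex Cauchy family of \citet{kat14}.
The values $\nu=3,4$ occur exactly when $n\equiv\nu\pmod4$, and the values $\nu=5,6,7,8$ exactly when $n\equiv\nu\pmod8$.
Every positive integer $\nu$ occurs in infinitely many dimensions, while a non-integer $\nu$ and the normal distribution occur in none.

\end{document}
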